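\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\TVD}{\mathrm{TVD}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\Con}{\mathrm{Con}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}

\title{Sticky Random Walks and a Constant-Error Generator with Seed Length $o(\log^2 n)$ for Polynomial-Width Permutation Branching Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We use the sticky random walk to construct pseudorandom generators for permutation branching programs that read their input once, in the standard order. For programs on $n$ bits with width $\mathrm{poly}(n)$ and any set of accepting states, and for error at least $2^{-\log^{0.99}n}$, we give an explicit generator with seed length $O(\log^2 n/\log\log n)$. To our knowledge, the best previous seed length at width $n$ was Nisan's $O(\log^2 n)$, even for constant error. We first show that the $p$-symbol sticky walk of Anand and Umans fools programs of width $w$ once its second eigenvalue is $o(1/\log w)$, for every alphabet size and length. We then imitate a sticky step with very few random bits.

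Entropy arguments give two further results. A walk on a $\lambda$-expander with a balanced binary labeling fools these programs in total variation distance with error $O(\lambda\sqrt{\log w})$. This improves the $O(\lambda\sqrt w)$ bound of Golowich and Vadhan, and it is tight when it is nontrivial and $n\ge 2\log w$. Finally, a seed of $O(\log w+\log n\log\log(nw))$ bits reproduces the endpoint of every $n$-step time-homogeneous walk with two generators, on every group of order at most $w$, to total variation distance $1/\mathrm{polylog}(w)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Expander graphs are sparse graphs on which one random step behaves much like a fresh sample. A regular graph is a $\lambda$-expander if its transition matrix is within $\lambda$, in operator norm, of the transition matrix of the clique with self-loops. If the vertices carry labels, then a random walk produces a string of labels at little cost in randomness. A basic question is which tests can tell this string from independent samples.

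Guruswami and Kumar \cite{GK} studied this question for the sticky random walk on two vertices. Symmetric tests on general expanders were treated in \cite{CPT,CMPPT,GV,JMR}. Anand and Umans \cite{AU} considered the sticky walk on $p$ symbols and the test that counts one symbol, and sought an error bound that does not depend on $p$.

A counter is an example of a \emph{permutation branching program}. Such a program has $w$ states, reads $n$ symbols in order, and applies at each step a permutation of the states that depends on the time and the symbol. The model also includes products in finite groups and walks on consistently labeled graphs. The following is known about it.

\medskip
\emph{Fooling permutation programs (Golowich and Vadhan \cite{GV}).} The final state of a permutation program driven by a $\lambda$-expander walk is within $O(\lambda)$, in $\ell_2$ distance, of its final state on independent samples. The total variation distance (TVD) is therefore $O(\lambda\sqrt w)$.
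\medskip

Permutation programs are also a central test case in the derandomization of small space. The generators of Nisan \cite{Nis} and of Impagliazzo, Nisan and Wigderson (INW) \cite{INW} fool all read-once programs of polynomial width with $O(\log^2n)$ random bits. A long line of work \cite{BRRY,KNP,De,Ste,HPV21} does better for permutation programs that have small width or few accepting states. For an arbitrary accepting set, the most recent bound is the following.

\medskip
\emph{Generators for permutation programs (Cohen, Doron and Goldgraber \cite{CDG}).} The INW generator fools permutation programs of length $n$ and width $w$ with error $\eps$ and seed length $O((\log w+\log(1/\eps))\log n)$.
\medskip

This matches a lower bound for spectral analyses of INW \cite{HPV24}, and at width $n$ it is still $\Theta(\log^2n)$. \emph{Weighted} generators, whose outputs carry signed coefficients, reach seed length $\widetilde O(\log^{3/2}n)$ \cite{PV}. We know of no earlier ordinary generator with seed length $o(\log^2n)$ at width $n$.

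In this paper we construct one. Let $L=\log\log(nw)+\log(1/\eps)$. Theorem~\ref{thm:prg} gives an explicit generator for permutation programs on $n$ bits with seed length
\[
O\left(\left\lceil\frac{\log n}{\log(2+(\log w)/L)}\right\rceil(\log w+L)\right).
\]
This is $O(\log^2n/\log\log n)$ when $w=\mathrm{poly}(n)$ and $\eps\ge2^{-\log^{0.99}n}$. The construction starts from an alphabet-free property of the sticky walk. One sticky step multiplies by at most $\lambda$ the information that the program holds about the current vertex. A permutation program cannot erase, so all the information it acquires is charged to the entropy of its state, which is at most $\ln w$. The errors of all $n$ steps can therefore be charged to a budget of $\ln w$, where earlier analyses pay a power of $n$ or of $w$.

We prove two more results using entropy. Theorem~\ref{thm:walk} shows that if every label occupies at least a $1/q$ fraction of a $\lambda$-expander, then the error of the walk is at most $8\lambda\sqrt{k\log_kw}$, where $k=\min(q,w)$. For fixed $q$ this is an exponential improvement in the dependence on $w$. Theorem~\ref{thm:lower} gives a matching lower bound for balanced labelings whose alphabet size is a power of two, provided $n\ge2\log w$. Theorem~\ref{thm:group} treats walks with a fixed step distribution on groups of order at most $w$. For a constant-size alphabet and error $1/\mathrm{polylog}(w)$, the seed length drops to $O(\log w+\log n\log\log(nw))$. Comparable seed lengths were known for abelian groups \cite{GKM}, and for pseudorandom walks that only have to converge to the uniform distribution \cite{RTV}. Our generator matches the walk at any prescribed time, including times before mixing.

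Several ingredients come from earlier work. The recursion in our generator is that of Nisan and Zuckerman \cite{NZ} and Armoni \cite{Arm} (see also \cite{CT}). Their analysis applies to general programs and needs $L\ge\log(n/\eps)$, so it saves nothing at width $n$. Our replacement for the sticky step is a variant of the extractor of Goldreich and Wigderson \cite{GW}. The property we prove for it is a strong data processing inequality \cite{AG} for sources of bounded density; extractors with an additive guarantee in relative entropy appear in \cite{Agr}. Charging errors to a bounded potential is the method of \cite{BRRY,HPV21,GV,CDG}, and the information held by the state is tracked in \cite{RR,BGW}. What we add is the entropy accounting for permutation programs and the multiplicative contraction that it requires.

\section{Preliminaries: Notation and Conventions}\label{sec:prelim}

This section fixes notation and states the published results that we use.

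We write $[n]=\{1,\dots,n\}$, $\log$ for the logarithm to base $2$, and $U_m$ for the uniform distribution on $\bits^m$. Entropy $H$, mutual information $I$ and relative entropy $D$ use natural logarithms. If $P$ has density $1+h$ with respect to $Q$, then $\chi^2(P\|Q)=\EE_Q[h^2]$. We write $\chi^2(X;Y)$ for the $\chi^2$ divergence of the law of $(X,Y)$ from the product of its marginals. We use data processing for $D$ and $\chi^2$, and the standard inequalities
\[
2\,\TVD(P,Q)^2\le D(P\|Q)\quad\text{(Pinsker)},\qquad
\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2\le D(P\|Q).
\]
Means, variances and densities on a finite set refer to the uniform distribution unless we say otherwise.

\begin{definition}[$\lambda$-expanders]
A $\lambda$-expander on a finite set $V$ is a doubly stochastic matrix $P$ with $\|P-J\|\le\lambda$, where every entry of $J$ is $1/|V|$. Its walk $V_1,V_2,\dots$ starts at a uniform vertex.
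\end{definition}

If $Z,Z'$ are consecutive vertices of the walk and $f,g$ take values in a Euclidean space, the definition gives
\begin{align}
\Var\big(\EE[f(Z)\mid Z']\big)&\le\lambda^2\,\Var f(Z),\label{eq:var}\\
\big|\EE\langle f(Z),g(Z')\rangle-\langle\EE f,\EE g\rangle\big|&\le\lambda\sqrt{\EE\|f\|^2\,\EE\|g\|^2}.\label{eq:mix}
\end{align}

\begin{definition}[Sticky random walk]
For $0\le\lambda<1$, the $\lambda$-sticky walk on $p$ symbols is the walk of $\lambda\,\mathrm{Id}+(1-\lambda)J$ on $[p]$. In the notation of \cite{AU} it is $S(n,p,\lambda/p)$.
\end{definition}

\begin{definition}[Permutation programs and their error]
A permutation program $B$ of length $n$ and width $w\ge2$ over an alphabet $\Sigma$ consists of permutations $\pi_{i,a}$ of $[w]$, for $i\in[n]$ and $a\in\Sigma$. Its final state from $s$ on input $a\in\Sigma^n$ is $B(s,a)=\pi_{n,a_n}\circ\dots\circ\pi_{1,a_1}(s)$. For a random string $A\in\Sigma^n$, let $\widetilde A$ have independent coordinates with the same marginals, and put
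\[
\err(B,A)=\max_{s\in[w]}\TVD\big(B(s,A),B(s,\widetilde A)\big).
\]
A generator $\mathrm{Gen}$ \emph{$\eps$-fools} $B$ if, from every start state, the final states on $\mathrm{Gen}(U)$ and on a uniform string are within TVD $\eps$. This covers every set of accepting states.
\end{definition}

A generator is \emph{explicit} if each output symbol can be computed in time polynomial in the seed length and $\log n$.

\begin{lemma}[Explicit expanders; \cite{GG}, see {\cite[Section 8]{HLW}}]\label{lem:GG}
For even $m$, there are eight polynomial-time computable permutations of $\bits^m$ whose average is a $(5\sqrt2/8)$-expander. Hence, for $k$ divisible by $3$, their $(k/3)$-fold compositions $G_z$, indexed by $z\in\bits^k$, average to a $2^{-k/20}$-expander.
\end{lemma}

\begin{lemma}[Explicit extractors; \cite{GUV}]\label{lem:GUV}
For $k\ge1$ and $0<\gamma\le1/2$, there is a polynomial-time computable map $\Ext:\bits^{5k}\times\bits^d\to\bits^k$ with $d=O(\log(k/\gamma))$ such that $\TVD(\Ext(X,U_d),U_k)\le\gamma$ whenever $X$ is uniform on at least $2^{2k}$ points.
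\end{lemma}

We also need a convex function that is quadratic near zero and linear far from it. Let $\psi(x)=x^2$ for $|x|\le1$ and $\psi(x)=2|x|-1$ otherwise, and write $\Psi(h)=\EE[\psi(h)]$. The next two elementary lemmas are proved in Appendix~\ref{app:tech}.

\begin{lemma}[Comparison of divergences]\label{lem:compare}
Suppose that $P$ has density $1+h\le M$ with respect to $Q$, where $M\ge2$. With expectations taken under $Q$,
\[
D(P\|Q)\le\chi^2(P\|Q)\le\frac{2M}{\ln M}\,D(P\|Q),\qquad
\tfrac13\Psi(h)\le D(P\|Q)\le2\ln M\cdot\Psi(h).
\]
\end{lemma}

\begin{lemma}[Properties of $\psi$]\label{lem:psi}
\begin{enumerate}
\item[(a)] $\psi(x+y)\le2\psi(x)+2\psi(y)$ and $\psi(x)\le x^2$. If $|x|\le M$ and $M\ge1$, then $x^2\le M\psi(x)$.
\item[(b)] If $a:[0,\infty)\to[0,1]$ is integrable, and $\varphi$ is either $\psi$ or $x\mapsto x^2$, then
$\varphi\big(\int_0^\infty a(t)\,dt\big)\le\int_0^\infty\varphi'(t)a(t)\,dt$.
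\end{enumerate}
\end{lemma}

\section{Entropy of a Permutation Program on the Sticky Random Walk}\label{sec:sticky}

This section bounds the error by the information that the program holds about its next symbol. Fix a program $B$, a random input $A$, and a state $s^*$ that attains $\err(B,A)$.

\begin{definition}[Padded start and total information]
Let $S_0$ equal $s^*$ with probability $1/2$ and be uniform on $[w]$ otherwise, independently of all other randomness. Let $S_i$ and $\widetilde S_i$ be the states reached from $S_0$ after $i$ symbols of $A$ and of $\widetilde A$. The total information is
\[
\cI=\sum_{i=1}^nI(S_{i-1};A_i).
\]
\end{definition}

Permutations preserve the uniform distribution, so $\Pr[S_i=s]\ge1/(2w)$ for all $i$ and $s$. Thus every random variable $X$ satisfies
\begin{equation}\label{eq:density}
\Pr[X=x\mid S_i=s]\le2w\Pr[X=x].
\end{equation}

\begin{lemma}[Hybrid argument in relative entropy]\label{lem:hybrid}
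$\err(B,A)\le\sqrt{2\cI}$.
\end{lemma}
\begin{proof}
The variables $\widetilde S_{i-1}$ and $\widetilde A_i$ are independent, and $A_i$ has the law of $\widetilde A_i$. By data processing,
\[
D(S_i\|\widetilde S_i)\le D\big((S_{i-1},A_i)\,\|\,(\widetilde S_{i-1},\widetilde A_i)\big)=I(S_{i-1};A_i)+D(S_{i-1}\|\widetilde S_{i-1}).
\]
Hence $D(S_n\|\widetilde S_n)\le\cI$. The uniform half of $S_0$ stays uniform on both inputs, so $\TVD(S_n,\widetilde S_n)=\frac12\err(B,A)$. Pinsker's inequality finishes the proof.
\end{proof}

\begin{lemma}[Entropy balance]\label{lem:balance}
If $A_i$ is a function of a random variable $Z$, then
\[
I(S_i;Z)=I(S_{i-1};Z)+H(S_i)-H(S_{i-1}).
\]
\end{lemma}
\begin{proof}
Given $Z$, the state $S_i$ is a fixed permutation of $S_{i-1}$. So $H(S_i\mid Z)=H(S_{i-1}\mid Z)$.
\end{proof}

\begin{lemma}\label{lem:chain}
Suppose that $A_i$ is a function of the $i$th vertex $V_i$ of a walk, and that $I(S_i;V_{i+1})\le\eta\,I(S_i;V_i)$ for $1\le i<n$, where $\eta<1$. Then $\cI\le\frac{\eta}{1-\eta}\ln w$.
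\end{lemma}
\begin{proof}
Let $\mathcal J=\sum_{i=1}^nI(S_{i-1};V_i)$, so that $\cI\le\mathcal J$. The first term of $\mathcal J$ is zero. By the hypothesis and Lemma~\ref{lem:balance},
\[
\mathcal J\le\eta\sum_{i=1}^nI(S_i;V_i)=\eta\big(\mathcal J+H(S_n)-H(S_0)\big)\le\eta(\mathcal J+\ln w).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:sticky}
For every $p$, $n$ and $0\le\lambda<1$, the $\lambda$-sticky walk $A$ on $p$ symbols satisfies
\[
\err(B,A)\le\sqrt{2\lambda\ln w/(1-\lambda)}.
\]
\end{corollary}
\begin{proof}
The law of $(S_i,V_{i+1})$ is a mixture of the law of $(S_i,V_i)$, with weight $\lambda$, and the product of its marginals. By convexity of relative entropy, Lemma~\ref{lem:chain} applies with $\eta=\lambda$. Now use Lemma~\ref{lem:hybrid}.
\end{proof}

So a contraction factor of about $1/\log w$ suffices on any alphabet. The sticky walk itself saves almost no randomness, since it usually draws a whole new vertex. Section~\ref{sec:step} obtains such a contraction from $O(\log\log w)$ fresh bits.

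\section{A Derandomization of the Sticky Step}\label{sec:step}

By \eqref{eq:density}, we only have to contract distributions of density at most $2w$. However, the guarantee must be multiplicative even for distributions that are very close to uniform, because an additive error would be paid $n$ times.

\begin{definition}[Contraction]
A map $\Con:\bits^N\times\bits^d\to\bits^m$ is an $(M,\eta)$-contraction if $\Con(U_N,U_d)$ is uniform and every $X$ of density at most $M$ satisfies
\[
D(\Con(X,U_d)\,\|\,U_m)\le\eta\,D(X\|U_N).
\]
\end{definition}

Fix $M\ge4$ and $0<\gamma\le1/2$. Let $k$ be the least multiple of $3$ with $k\ge10\log(M/\gamma)$, and let $\Ext$ be as in Lemma~\ref{lem:GUV}. On $\Omega=\bits^{5k}\times\bits^k$ define
\[
\Ext'((\omega_1,\omega_2),y)=\Ext(\omega_1,y)\oplus\omega_2.
\]
For uniform $\omega$ and $y$, this output is exactly uniform. For $h:\Omega\to\mathbb R$ let
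\[
Kh(z)=\EE\big[h(\omega)\mid\Ext'(\omega,y)=z\big].
\]
The linear operator $K$ preserves positivity, constants and means. It sends the density of a source on $\Omega$ to the density of the corresponding output.

\begin{lemma}\label{lem:inner}
If $|h|\le M$, then $\Psi(Kh-\EE h)\le24\gamma\,\Psi(h)$.
\end{lemma}
\begin{proof}
We begin with indicator functions. For a set $T\subseteq\Omega$ of uniform measure $\mu(T)$, let $e_T=K\mathbf 1_T-\mu(T)$. Call $T$ \emph{large} if $\mu(T)\ge2^{-2k}$ and \emph{small} otherwise.

Suppose that $T$ is large, and split it into fibers according to $\omega_2$. The fibers with fewer than $2^{2k}$ points have total measure at most $2^{-3k}$, which is at most a $2^{-k}\le\gamma$ fraction of $T$. On each other fiber, the output is $\gamma$-close to uniform. So the output on a uniform point of $T$ is $2\gamma$-close to uniform, and
\begin{equation}\label{eq:large}
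|e_T|\le1,\qquad\EE|e_T|\le4\gamma\,\mu(T).
\end{equation}
If $T$ is small, then $0\le K\mathbf 1_T\le2^k\mu(T)\le2^{-k}$, and so
\begin{equation}\label{eq:small}
|e_T|\le2^{-k},\qquad\EE|e_T|\le2\mu(T).
\end{equation}

Next let $0\le h\le M$, and put $T_t=\{h>t\}$. Then $Kh-\EE h=\int_0^\infty e_{T_t}\,dt=e'+e''$, where $e'$ is the integral over those $t$ for which $T_t$ is large and $e''$ is the rest. By Lemma~\ref{lem:psi}(b) and \eqref{eq:large},
\[
\Psi(e')\le4\gamma\int_0^\infty\psi'(t)\,\mu(T_t)\,dt=4\gamma\,\Psi(h).
\]
For $e''$, apply Lemma~\ref{lem:psi}(b) to the square function, with $a(t)=2^k|e_{T_t}|$ on the small sets and $a(t)=0$ elsewhere. By \eqref{eq:small} and $2^{-k}\le\gamma/M$,
\[
\Psi(e'')\le\EE[(e'')^2]\le2^{-k}\int_0^\infty2t\cdot2\mu(T_t)\,dt=2^{1-k}\,\EE[h^2]\le2\gamma\,\Psi(h).
\]
Lemma~\ref{lem:psi}(a) gives $\Psi(Kh-\EE h)\le12\gamma\,\Psi(h)$. For signed $h$, apply this to its positive and negative parts, use Lemma~\ref{lem:psi}(a) again, and note that $\Psi(h_+)+\Psi(h_-)=\Psi(h)$.
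\end{proof}

\begin{theorem}\label{thm:contraction}
For all $m\ge1$, $M\ge4$ and $0<\eta\le1/2$, there is a polynomial-time computable $(M,\eta)$-contraction with output length $m$ and
\[
N=m+O(\log(M/\eta)),\qquad d=O(\log\log M+\log(1/\eta)).
\]
\end{theorem}
\begin{proof}
We may assume that $m$ is even, since dropping an output bit cannot increase relative entropy. Take $\gamma=\eta/(300\ln M)$ above. For $(x,\omega)\in\bits^m\times\Omega$ define
\[
\Con((x,\omega),y)=G_z(x),\qquad\text{where }z=\Ext'(\omega,y)
\]
and $G_z$ is from Lemma~\ref{lem:GG}. The lengths $N=m+6k$ and $d=O(\log(k/\gamma))$ are as claimed, and a uniform input gives a uniform output.

Let $X$ have density $1+h(x,\omega)\le M$. Then $|h|\le M$ and $\EE h=0$. Put
\[
\bar h(x)=\EE_\omega h(x,\omega),\qquad e(x,\cdot)=Kh(x,\cdot)-\bar h(x).
\]
The pair $(x,z)$ has density $1+\bar h(x)+e(x,z)$. Hence the output has density $1+g_1+g_2$, where
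\[
g_1(v)=\EE_z\,\bar h(G_z^{-1}v),\qquad g_2(v)=\EE_z\,e(G_z^{-1}v,z).
\]
Since $\bar h$ has mean zero, expansion gives
\[
\Psi(g_1)\le\EE[g_1^2]\le2^{-k/10}\,\EE[\bar h^2]\le(\gamma/M)\,\EE[h^2]\le\gamma\,\Psi(h).
\]
For uniform $(v,z)$, the pair $(G_z^{-1}v,z)$ is uniform. So Jensen's inequality, followed by Lemma~\ref{lem:inner} for each $x$, gives $\Psi(g_2)\le\Psi(e)\le24\gamma\,\Psi(h)$. Thus $\Psi(g_1+g_2)\le50\gamma\,\Psi(h)$.

The output density is at most $M$, because the input density is at most $M$ and uniform inputs give uniform outputs. Two applications of Lemma~\ref{lem:compare} now yield
\[
D(\Con(X,U_d)\|U_m)\le2\ln M\cdot50\gamma\cdot3\,D(X\|U_N)=\eta\,D(X\|U_N).\qedhere
\]
\end{proof}

With this step in hand, Section~\ref{sec:seed} draws many symbols from one source and then recurses.

\section{Upper Bounds for the Seed Length}\label{sec:seed}

\begin{lemma}[One level]\label{lem:level}
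Let $\Con$ be a $(2w,\eta)$-contraction with output length $m$, and let $r$ be a positive integer with $\eta r\le1/2$. Let $B$ be a permutation program of width $w$ over $\bits^m$ whose length is a multiple of $r$. Form $A$ from independent blocks
\[
\big(\Con(X,Y_1),\dots,\Con(X,Y_r)\big),
\]
where $X,Y_1,\dots,Y_r$ are uniform and independent. Then $\err(B,A)\le2\sqrt{\eta r\ln w}$.
\end{lemma}
\begin{proof}
Consider the block at times $j+1,\dots,j+r$. Let $X$ be its source, and let $\cI_j$ be its contribution to $\cI$. Fix a time $i$ in the block.

The short seed used at time $i$ is independent of $(S_{i-1},X)$. By \eqref{eq:density}, the law of $X$ given $S_{i-1}=s$ has density at most $2w$. Both $X$ and $A_i$ are uniform, so averaging the contraction property over $s$ gives
\[
I(S_{i-1};A_i)\le\eta\,I(S_{i-1};X)=\eta\big(H(S_{i-1})-H(S_{i-1}\mid X)\big).
\]
We bound the two entropies separately. The state $S_j$ is independent of the randomness of the block, and given that randomness $S_{i-1}$ is a fixed permutation of $S_j$. Therefore
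\[
H(S_{i-1}\mid X)\ge H(S_{i-1}\mid X,Y_1,\dots,Y_r)=H(S_j).
\]
Lemma~\ref{lem:balance} with $Z=A_t$ shows that $H(S_{t-1})\le H(S_t)+I(S_{t-1};A_t)$. Summing over $i\le t\le j+r$ gives $H(S_{i-1})\le H(S_{j+r})+\cI_j$. We substitute both bounds and sum over the $r$ times in the block:
\[
\cI_j\le\eta r\big(H(S_{j+r})-H(S_j)+\cI_j\big).
\]
The entropies telescope over the blocks, so $\cI\le\eta r(\ln w+\cI)$. Hence $\cI\le2\eta r\ln w$, and Lemma~\ref{lem:hybrid} applies.
\end{proof}

\begin{theorem}\label{thm:prg}
Let $n,w\ge2$, $b\ge1$ and $0<\eps\le1/2$, and put $L=\log\log(nw)+\log(1/\eps)$. There is an explicit generator that $\eps$-fools every permutation program of length $n$ and width $w$ over $\bits^b$, with seed length
\[
b+O\left(\left\lceil\frac{\log n}{\log(2+(\log w)/L)}\right\rceil(\log w+L)\right).
\]
\end{theorem}
\begin{proof}
Set
\[
r=\left\lceil2+\frac{\log w}{L}\right\rceil,\qquad R=\left\lceil\frac{\log n}{\log r}\right\rceil,\qquad\eta=\frac{\eps^2}{4R^2r\ln w}.
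\]
Then $\eta r\le1/2$ and $\log(1/\eta)=O(L)$. Pad the program $B$ to length $r^R$ with identity permutations.

Let $m_0=b$. For $0\le j<R$, let $\Con_j:\bits^{N_j}\times\bits^{d_j}\to\bits^{m_j}$ be the $(2w,\eta)$-contraction from Theorem~\ref{thm:contraction}, and let $m_{j+1}=N_j+rd_j$. A symbol of level $j$ is a string of $m_j$ bits. A symbol $(x,y_1,\dots,y_r)$ of level $j+1$ \emph{expands} to the $r$ symbols $\Con_j(x,y_1),\dots,\Con_j(x,y_r)$ of level $j$. The seed is one symbol of level $R$. The output consists of the first $n$ symbols of its expansion to level $0$. Each output symbol takes $R$ evaluations of a contraction, so the generator is explicit.

Let $B_j$ read $r^{R-j}$ symbols of level $j$, expand each to level $0$, and feed the result to $B$. Each symbol acts by a composition of permutations, so $B_j$ is a permutation program of width $w$. Apply Lemma~\ref{lem:level} to $B_j$. It shows that, on uniform inputs and from any start state, the final states of $B_{j+1}$ and $B_j$ are within TVD $2\sqrt{\eta r\ln w}=\eps/R$. The triangle inequality bounds the total error by $\eps$.

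Finally, $N_j=m_j+O(\log w+L)$ and $d_j=O(L)$. Since $rL\le\log w+3L$, each of the $R$ levels adds $O(\log w+L)$ bits to the seed.
\end{proof}

\begin{corollary}\label{cor:main}
If $L\le\log^{0.99}w$ and $n\ge\log w$, then the seed length for binary inputs is $O(\log n\log w/\log\log w)$. In particular, it is $O(\log^2n/\log\log n)$ for width $n^{O(1)}$ and error $2^{-\log^{0.99}n}$.
\end{corollary}
\begin{proof}
Whenever $L=O(\log^{0.99}w)$, the denominator in Theorem~\ref{thm:prg} is $\Omega(\log\log w)$. For the second claim, first add unused states so that $w\ge n$.
\end{proof}

\section{Tight Bounds for the Total Variation Distance}\label{sec:tvd}

We now return to walks on arbitrary expanders. Let $\mathrm{val}:V\to[p]$ assign label $a$ to a fraction $f_a\ge1/q$ of the vertices of a $\lambda$-expander, where $q\ge2$. Let $A_i=\mathrm{val}(V_i)$, and extend the walk by one vertex $V_{n+1}$. We keep the padded start and define
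\[
m_i(s)=\Pr[S_i=s],\qquad u_{i,s}(v)=\Pr[S_i=s\mid V_i=v],\qquad y_{i,s}(v)=\Pr[S_i=s\mid V_{i+1}=v].
\]
The functions $u_{i,s}$ and $y_{i,s}$ have mean $m_i(s)$. By the Markov property, $y_{i,s}(V_{i+1})=\EE[u_{i,s}(V_i)\mid V_{i+1}]$. So \eqref{eq:var} gives
\begin{equation}\label{eq:yu}
\Var\,y_{i,s}\le\lambda^2\,\Var\,u_{i,s}.
\end{equation}

The program sees only labels, but it may accumulate information about the hidden vertex. To control this, we measure against a reference distribution that cannot decrease too quickly along any transition. At time $i$, write $s_a=\pi_{i,a}^{-1}(s)$.

\begin{definition}[Reference distribution]
Let $\rho_0=m_0$, and for $i\ge1$ let
\[
\rho_i'(s)=\sum_af_a\,\rho_{i-1}(s_a),\qquad\rho_i=\tfrac12(m_i+\rho'_i).
\]
Let $\alpha_i$ be the $\chi^2$ divergence of $(S_i,V_{i+1})$ from the product of $\rho_i$ and the uniform distribution on $V$. That is,
\begin{equation}\label{eq:alpha}
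\alpha_i=\sum_s\frac{\EE[(y_{i,s}-\rho_i(s))^2]}{\rho_i(s)}=\chi^2(m_i\|\rho_i)+\sum_s\frac{\Var\,y_{i,s}}{\rho_i(s)}.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:rec}
We have $\alpha_0=0$ and, for $1\le i\le n$,
\[
\alpha_i\le\big(\tfrac12+2\lambda^2q\big)\alpha_{i-1}+2\lambda^2\chi^2(S_i;A_i).
\]
\end{lemma}
\begin{proof}
The first claim holds because $S_0$ and $V_1$ are independent. The map $(s,v)\mapsto\pi_{i,\mathrm{val}(v)}(s)$ sends the two distributions that define $\alpha_{i-1}$ to $m_i$ and $\rho_i'$. Also $m_i-\rho_i=\frac12(m_i-\rho_i')$ and $\rho_i\ge\frac12\rho_i'$. By data processing,
\[
\chi^2(m_i\|\rho_i)\le\tfrac12\chi^2(m_i\|\rho_i')\le\tfrac12\alpha_{i-1}.
\]

On the vertices labeled $a$ we have $u_{i,s}=y_{i-1,s_a}$. Decompose the variance of $u_{i,s}$ according to the label, and bound each conditional variance by the second moment about $\rho_{i-1}(s_a)$:
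\[
\Var\,u_{i,s}\le\sum_af_a\big(\Pr[S_i=s\mid A_i=a]-m_i(s)\big)^2+\sum_a\EE\Big[\mathbf 1_{\mathrm{val}=a}\big(y_{i-1,s_a}-\rho_{i-1}(s_a)\big)^2\Big].
\]
Divide by $\rho_i(s)$. Use $\rho_i(s)\ge m_i(s)/2$ in the first sum and $\rho_i(s)\ge\rho_{i-1}(s_a)/(2q)$ in the second. For each $a$ the map $s\mapsto s_a$ is a bijection, so summing over $s$ gives
\[
\sum_s\frac{\Var\,u_{i,s}}{\rho_i(s)}\le2\chi^2(S_i;A_i)+2q\,\alpha_{i-1}.
\]
The lemma follows from \eqref{eq:yu} and \eqref{eq:alpha}.
\end{proof}

\begin{theorem}\label{thm:walk}
Let $A$ be the string of labels of a $\lambda$-expander walk in which every label has frequency at least $1/q$, where $q\ge2$. Every permutation program $B$ of width $w$, of any length, satisfies
\[
\err(B,A)\le8\lambda\sqrt{k\log_kw},\qquad\text{where }k=\min(q,w).
\]
\end{theorem}
\begin{proof}
We may assume that $\lambda^2k\le1/64$, since otherwise the bound exceeds $1$.

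Suppose first that $q\le w$. By Lemma~\ref{lem:compare}, $\alpha_i$ is at least the relative entropy between the two distributions that define it. Thus
\[
I(S_i;A_{i+1})\le I(S_i;V_{i+1})+D(m_i\|\rho_i)\le\alpha_i.
\]
The coefficient of $\alpha_{i-1}$ in Lemma~\ref{lem:rec} is at most $3/4$. The density of $(S_i,A_i)$ with respect to the product of its marginals is at most $q$. With $\eta=16\lambda^2q/\ln q<1/2$, we obtain
\begin{align*}
\cI\le\sum_{i=1}^n\alpha_i&\le8\lambda^2\sum_{i=1}^n\chi^2(S_i;A_i)&&\text{(summing Lemma~\ref{lem:rec})}\\
&\le\eta\sum_{i=1}^nI(S_i;A_i)&&\text{(Lemma~\ref{lem:compare})}\\
&\le\eta(\cI+\ln w)&&\text{(Lemma~\ref{lem:balance}).}
\end{align*}
So $\cI\le32\lambda^2q\log_qw$, and Lemma~\ref{lem:hybrid} gives the claim.

Suppose now that $w<q$. Here the bound has the same order as that of \cite{GV}, and we include a short proof. By \eqref{eq:yu}, \eqref{eq:density} and Lemma~\ref{lem:compare},
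\[
I(S_i;V_{i+1})\le\chi^2(S_i;V_{i+1})\le\lambda^2\chi^2(S_i;V_i)\le\frac{4\lambda^2w}{\ln(2w)}\,I(S_i;V_i).
\]
The last coefficient is below $1/2$. Lemma~\ref{lem:chain} gives $\cI\le8\lambda^2w$, so the error is at most $4\lambda\sqrt w$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $p\ge2$ be a power of two, $w\ge2$, $n\ge2\log w$, $0\le\lambda\le1$ and $k=\min(p,w)$. There are a symmetric $\lambda$-expander with $p$ equally frequent labels and a permutation program $B$ of length $n$ and width $w$ such that
\[
\err(B,A)=\Omega\Big(\min\big\{1,\lambda\sqrt{k\log_kw}\big\}\Big).
\]
\end{theorem}
\begin{proof}
Let $2^{j+1}$ be the largest power of two that is at most $k$. Take $V=[p]$, with each vertex as its own label. Divide $V$ into equal classes indexed by $(u,\sigma)\in\mathbb F_2^j\times\{\pm1\}$. For vertices $a,a'$ in the classes $(u,\sigma)$ and $(u',\sigma')$, put
\[
\xi(a,a')=\sigma\sigma'(-1)^{u\cdot u'},\qquad P(a,a')=\frac{1+\beta\,\xi(a,a')}{p},\qquad\beta=\min\{1,\lambda2^{j/2}\}.
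\]
The matrix $\xi$ is the tensor product of a Hadamard matrix, the matrix $(\sigma\sigma')$ and an all-ones matrix. It is symmetric, has zero row sums, and has norm $p\,2^{-j/2}$. So $P$ is a $\lambda$-expander.

Let $\xi_i=\xi(A_i,A_{i+1})$. The sequence of classes has density $\prod_i(1+\beta\xi_i)$, and it is in bijection with $(u_1,\dots,u_n,\sigma_1,\xi_1,\dots,\xi_{n-1})$. Hence the $\xi_i$ are independent signs of mean $\beta$. For independent labels they are independent signs of mean $0$.

The program has $t=\lfloor\log w/(j+1)\rfloor$ registers, each holding an element of the group $\mathbb F_2^j\times\{\pm1\}$ and starting at the identity. Step $2i-1$ multiplies register $i$ by the class of the label. On a label of class $(u',\sigma')$, step $2i$ applies $(u,\sigma)\mapsto(u,\sigma\sigma'(-1)^{u\cdot u'})$ to that register. Both operations are permutations. Unused states are fixed, and the remaining steps do nothing.

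The final state reveals $\xi_1,\xi_3,\dots,\xi_{2t-1}$. The TVD between $t$ independent signs of mean $\beta$ and $t$ fair signs is $\Omega(\min\{1,\beta\sqrt t\})$, by the standard estimate for biased coins. Since $2^j>k/4$ and $t\ge\max\{1,\frac12\log_kw\}$, the theorem follows.
\end{proof}

\section{Proof Strengths and Limitations}\label{sec:limits}

On alphabets larger than the width, the sticky walk is far better than the worst expander with the same $\lambda$. Corollary~\ref{cor:sticky} needs only $\lambda\ll1/\log w$, while the graph of Theorem~\ref{thm:lower} needs $\lambda\ll1/\sqrt w$. The upper levels of a recursive generator have such large alphabets. This is why contraction of relative entropy can go below the lower bound for spectral analyses in \cite{HPV24}.

The saving in Theorem~\ref{thm:prg} is a factor of order $\log\log w$, because every level still spends $\Theta(\log w)$ bits. The saving disappears at error $1/\mathrm{poly}(w)$; see \cite{DH} for consequences of better generators at inverse-polynomial error. Lemma~\ref{lem:balance} fails for programs that merge states, so we make no claim for regular or general programs. Symmetric tests need width that grows with $n$, and our bounds do not replace the length-independent bounds known for them.

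It remains open whether seed length $\widetilde O(\log(nw))$ is achievable for all permutation programs at constant error. The next section achieves it for time-homogeneous walks on groups.

\section{Reductions for Random Walks on Groups}\label{sec:groups}

Let $\Gamma$ be a group of order at most $w$. We write convolution of distributions on $\Gamma$ as a product, and $\delta_g$ for the point mass at $g$. If $g_1,g_2,\dots$ are independent with law $\mu$, then $H(\mu^j)-H(\mu^{j-1})=I(g_1;g_1\cdots g_j)$. By data processing these increments are nonincreasing \cite{KV}, so
\begin{equation}\label{eq:incr}
H(\mu^j)-H(\mu^{j-1})\le\frac{\ln w}{j}.
\end{equation}
Entropy increments control gradients, as in \cite{BDKY}. We use this to show that derandomized squaring \cite{RV} nearly preserves a long walk in TVD, with no dependence on the number of labels or their frequencies.

\begin{lemma}\label{lem:square}
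Let $Z,Z'$ be consecutive vertices of a $\lambda$-expander walk, where $\lambda\le1/2$, and let $\ell:V\to\Gamma$ be any map. Let $\mu$ and $\nu$ be the laws of $\ell(Z)$ and $\ell(Z)\ell(Z')$. For an absolute constant $C\ge1$ and every $t\ge1$,
\[
\TVD(\nu^t,\mu^{2t})\le C\big(\lambda\ln w+(\ln w)^{3/2}\,t^{-1/3}\big).
\]
\end{lemma}
\begin{proof}
We have $\nu^t-\mu^{2t}=\sum_{i=1}^t\nu^{i-1}(\nu-\mu^2)\mu^{2(t-i)}$. Fix $i$ and a test $F:\Gamma\to[-1,1]$, and write $\alpha=\nu^{i-1}$ and $\beta=\mu^{2(t-i)}$. In this proof $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to counting measure on $\Gamma$. For $z\in V$ define the following functions of $s\in\Gamma$:
\[
u_z(s)=\sqrt{\alpha(s\,\ell(z)^{-1})},\qquad g_z(s)=\EE_{x\sim\beta}F(s\,\ell(z)\,x).
\]
Put $\bar u=\EE u_Z$, $h_z=u_z-\bar u$ and $e_z=g_z-\EE g_Z$. Each $u_z$ is a unit vector, so $\|\bar u\|\le1$ and $\|h_z\|\le2$. Let $\sigma^2=\EE\|h_Z\|^2$ and $\tau^2=\EE\|e_Z\|_\infty^2$.

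We first bound $\tau$. Since $\|e_z\|_\infty\le2\,\TVD(\delta_{\ell(z)}\beta,\mu\beta)$, Pinsker's inequality and \eqref{eq:incr} give
\[
\tau^2\le2\,\EE\,D(\delta_{\ell(Z)}\beta\,\|\,\mu\beta)=2\big(H(\mu\beta)-H(\beta)\big)\le\frac{2\ln w}{t+1-i}.
\]
To bound $\sigma$, let $c_z(s)=\sqrt{(\alpha\nu)(s\,\ell(z))}$. Then
\begin{align*}
\frac{\ln w}{i}\ge H(\alpha\nu)-H(\alpha)&=\EE\,D(\alpha\,\delta_{\ell(Z)\ell(Z')}\,\|\,\alpha\nu)\ge\EE\|u_Z-c_{Z'}\|^2\\
&\ge\EE\big\|u_Z-\EE[u_Z\mid Z']\big\|^2\ge(1-\lambda^2)\sigma^2,
\end{align*}
where the last step uses \eqref{eq:var}. So $\sigma^2\le2(\ln w)/i$.

Expand $u_z^2=\bar u^2+2\bar uh_z+h_z^2$ pointwise. Since $\EE e_{Z'}=0$,
\[
\langle F,\alpha(\nu-\mu^2)\beta\rangle=\EE\langle u_Z^2,e_{Z'}\rangle=2\,\EE\langle h_Z,\bar u\,e_{Z'}\rangle+\EE\langle h_Z^2,e_{Z'}\rangle.
\]
By \eqref{eq:mix}, the first term has absolute value at most $2\lambda\sigma\tau$. By the scalar case of \eqref{eq:mix}, the second has absolute value at most
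\[
\EE\big[\|h_Z\|^2\,\|e_{Z'}\|_\infty\big]\le\sigma^2\tau+\lambda\tau\sqrt{\EE\|h_Z\|^4}\le\sigma^2\tau+2\lambda\sigma\tau.
\]
Summing over $i$ and maximizing over $F$, we obtain
\[
2\,\TVD(\nu^t,\mu^{2t})\le8\lambda\ln w\sum_{i=1}^t\frac1{\sqrt{i(t+1-i)}}+(2\ln w)^{3/2}\sum_{i=1}^t\frac1{i\sqrt{t+1-i}}.
\]
Splitting at $i=t/2$ shows that the first sum is $O(1)$ and the second is $O(\ln(2t)/\sqrt t)=O(t^{-1/3})$.
\end{proof}

\begin{theorem}\label{thm:group}
Fix $c\ge1$. For all $n\ge2$, $w\ge4$ and $b\ge1$, there is an explicit generator with output $A\in(\bits^b)^n$ and seed length
\[
b+O_c\big(\log w+\log n\log\log(nw)\big)
\]
that has the following property. For every group $\Gamma$ of order at most $w$ and every map $\ell:\bits^b\to\Gamma$, the product $\ell(A_1)\cdots\ell(A_n)$ is within TVD $(\log w)^{-c}$ of the same product on independent uniform symbols.
\end{theorem}
\begin{proof}
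Pad $b$ to be even, and set
\[
\eps=(\log w)^{-c},\qquad\lambda=\frac{\eps}{4C\ln w\log n},\qquad T=\big\lceil(20C(\ln w)^{3/2}/\eps)^3\big\rceil.
\]
Let $k=O(\log(1/\lambda))$ be a multiple of $6$ with $2^{-k/20}\le\lambda$. A symbol of level $j$ now has $b+jk$ bits. As in INW, a symbol $(x,z)$ of level $j+1$ expands to the two symbols $x$ and $G_z(x)$ of level $j$. Its value in $\Gamma$ is the product of their values, and values at level $0$ are given by $\ell$.

At stage $j$, the word consists of $t_j=\lfloor n/2^j\rfloor$ symbols of level $j$, followed by at most $j$ leftover symbols of lower levels. All are independent and uniform. If $t_j\ge2T$, we replace the first $2t_{j+1}$ symbols by $t_{j+1}$ symbols of level $j+1$. Multiplying by an independent element does not increase TVD, so Lemma~\ref{lem:square} with $t=t_{j+1}$ bounds the error of this stage. There are at most $\log n$ stages. The values of $t$ that occur are at least $T$ and decrease by a factor of at least $2$ each time. So the total error is at most
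\[
C\lambda\ln w\log n+5C(\ln w)^{3/2}T^{-1/3}\le\eps/2.
\]

When the process stops, at most $n'=2T+\lceil\log n\rceil$ independent symbols remain. Pad them to a common length $b'=b+O_c(\log n\log\log(nw))$. Right multiplication by their values is a permutation program of width at most $w$. We generate these symbols using Theorem~\ref{thm:prg}, with length $n'$, alphabet $\bits^{b'}$ and error $\eps/2$. No step of the construction depends on $\Gamma$ or $\ell$.

It remains to count the bits that Theorem~\ref{thm:prg} adds to $b'$. If $n\le w$, then $\log n'$ and the parameter $L$ of that theorem are both $O_c(\log\log w)$. The ceiling in its seed length is then $O_c(1)$, so it adds $O_c(\log w)$ bits. If $n>w$, then $\log n'=O_c(\log\log n)$ and $\log w+L=O_c(\log n)$, so it adds $O_c(\log n\log\log n)$ bits.
\end{proof}

For constant $b$ and $n=w^{O(1)}$, this seed length is $O(\log w\log\log w)$. If the walk is close to uniform on a group of order $\Omega(w)$, then $\log w-O(1)$ bits are needed just to produce enough distinct endpoints.

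\appendix
\section{Appendix: Technical Lemmas}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $\phi(x)=(1+x)\ln(1+x)-x$ for $x\ge-1$, so that $D(P\|Q)=\EE_Q[\phi(h)]$. It suffices to prove the inequalities pointwise on $[-1,M-1]$. Taylor's formula gives
\[
\frac{\phi(x)}{x^2}=\int_0^1\frac{1-\theta}{1+\theta x}\,d\theta.
\]
This ratio is decreasing in $x$ and equals $1$ at $x=-1$, so $\phi(x)\le x^2$. At $x=M-1$, both $1-\theta$ and $1/(1+\theta x)$ decrease in $\theta$. By Chebyshev's integral inequality, the ratio there is at least $\frac12\cdot\frac{\ln M}{M-1}$. This proves the first pair of inequalities.

For $|x|\le1$, monotonicity of the ratio gives $\phi(1)x^2\le\phi(x)\le x^2$. Here $\phi(1)=2\ln2-1>1/3$ and $1\le2\ln M$. For $1<x\le M-1$, convexity and $\phi'(1)=\ln2>2/3$ give
\[
\phi(x)\ge\tfrac13+\tfrac23(x-1)=\tfrac13\psi(x).
\]
In the same range, $\phi(x)\le(1+x)\ln M\le2\ln M\cdot\psi(x)$. This proves the second pair.
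\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
(a) The ratio $\psi(x)/x^2$ is at most $1$ and is nonincreasing in $|x|$. So $\psi(x)\le x^2$ and $\psi(2x)\le4\psi(x)$. By convexity,
\[
\psi(x+y)\le\tfrac12\psi(2x)+\tfrac12\psi(2y)\le2\psi(x)+2\psi(y).
\]
The last claim is immediate for $|x|\le1$. For $|x|\ge1$ it follows from $\psi(x)\ge|x|$.

(b) Let $F(t)=\int_0^ta(x)\,dx$, so that $F(t)\le t$. Since $\varphi(0)=0$ and $\varphi'$ is nondecreasing,
\[
\varphi(F(\infty))=\int_0^\infty\varphi'(F(t))\,a(t)\,dt\le\int_0^\infty\varphi'(t)\,a(t)\,dt.\qedhere
\]
\end{proof}

\end{document}
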